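# MOSAIC: On Designing Near-Optimal Arbitrage-Free Online Pricing for Point Queries on Rough Matérn Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data sold for one place also reveal something about nearby places, so the prices of crowd-sensed data constrain each other. We study the joint design of versions and prices when consumers may combine purchases. The vendor holds readings of a planar Matérn field of smoothness $\nu$, with arbitrary positions and noise levels. Each consumer visits once, wants one location, values the full data in $[1,\delta]$, and has a soft accuracy threshold of bounded steepness. For $\nu<1$, we give an exactly arbitrage-free online mechanism, MOSAIC. It earns a $1-\eta$ fraction of the revenue of the best menu in hindsight, less a term independent of the number of consumers. The benchmark may use arbitrary randomized and nonlinear versions. For fixed $\eta$, $\nu$, $\delta$ and steepness, MOSAIC uses polynomially many arithmetic operations, with tower-type constants. The smoothness condition is sharp. For every $\nu\ge1$, and for the Gaussian kernel, it is NP-hard to approximate the optimal revenue within some constant, even with three readings.

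**Index Terms**—Data Marketplace, Online Pricing, Arbitrage-Freeness, Gaussian Process, Approximation Scheme.

## 1 Introduction

Zheng *et al.* [1] proposed a market in which a vendor fits a Gaussian process to crowd-sensed readings and sells predictions by location and accuracy. They asked for an online mechanism that is arbitrage-free and nearly maximizes the vendor's earnings. Their mechanism, ARETE, learns one price per location and discounts coarser versions by a fixed formula. Three challenges separate this from a full answer.

The first challenge is spatial arbitrage. The covariance model is public, so a consumer can buy cheap answers near her target and interpolate. The arbitrage analysis of [1] does not cover this. Once it is allowed, the prices at all locations and accuracies are coupled.

The second challenge is the choice of versions. The vendor may discard readings, mix them, quantize them, or add noise that is correlated across products. A mechanism should compete with the best such design.

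The third challenge is computation. General arbitrage-free data pricing has no polynomial-time approximation scheme unless P = NP [7]. Known general algorithms lose a logarithmic factor [4], [5], or need a constant number of buyer types [7]. A spatial market has a type for every location and accuracy.

We show that the smoothness of the field decides whether these challenges can be met. Our contributions concern single-location consumers with bounded valuations and soft accuracy thresholds, as defined in Section 2.

- First, for Matérn fields with $\nu<1$, which include the exponential kernel, we give an approximation scheme for the optimal revenue over *all* menus. It needs no assumption on the layout of the providers, and the degree of its polynomial running time does not depend on the precision (Theorem 1(i)).
- Second, we reach the same revenue online, up to an additive loss, from observing only queries and payments (Theorem 1(ii)). The dependence of this loss on the area and the finest accuracy is optimal (Theorem 2).
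- Third, we prove NP-hardness of approximation for every $\nu\ge1$. We also show that sharp thresholds or two-location queries make the problem hard for every $\nu$ (Theorem 3).

These are complexity results. The constants are far too large for direct deployment, and we report no experiments.

Section 2 gives the model. Section 3 presents and analyzes MOSAIC. Section 4 treats other fields and query types. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 System Model

**Statistical Model:** The phenomenon is a centered Gaussian field $(X_z)_{z\in\mathbb R^2}$ of variance one, with spectral density proportional to $(1+|\omega|^2)^{-1-\nu}$. This is the Matérn field with its correlation length as the unit of distance. We write $\mathcal K(|z-z'|)$ for its covariance and $\|\cdot\|$ for the $L^2$ norm.

**Data Providers:** Provider $j\le m$ is at $a_j\in\mathbb R^2$. Her reading $x_j$ is $X_{a_j}$ plus independent Gaussian noise of known variance $\sigma_j^2\ge0$. The vendor has already acquired the readings, so our objective is revenue. Let $\bar X_z$ and $\bar\sigma_z^2$ be the posterior mean and variance of $X_z$ given all readings.

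**Data Commodity:** The vendor has random *coins*, independent of the field and the readings. A *version* is any function of the readings and coins. A *menu* is a finite list of versions with nonnegative prices. Versions may share coins. Fresh noise on repeated purchases is modeled by listing independent copies.

A *bundle* is a subset of the menu and costs the sum of its prices. Its *error* at $y$ is $\|X_y-\mathbf E[X_y\mid\text{bundle}]\|$. Every square-integrable function $Y$ of the readings and coins satisfies

$$\|X_y-Y\|^2=\bar\sigma_y^2+\|\bar X_y-Y\|^2.\tag{1}$$

**Data Consumers:** There are $l$ points of interest (PoIs) in a square $\Theta$ of area $|\Theta|\ge1$. Each of $n$ consumers has a PoI $y$, an accuracy scale $\epsilon\in[\epsilon_0,1]$, and a private nonincreasing valuation $v:[0,\infty]\to[0,\delta]$ of the error at $y$. For a fixed steepness bound $\Lambda\ge1$, we assume:

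- $v(1)=0$ and $v(\bar\sigma_y)\ge1$, so the full data are worth between $1$ and $\delta$, as in [1];
- $v$ is $(\Lambda/\epsilon)$-Lipschitz, and $v(e)=0$ for $e\ge\Lambda\epsilon$.

The second condition is a *soft threshold*. An example is a multiple of

$$\mathrm{ramp}_\epsilon(e)=\min\{1,\max\{0,2-e/\epsilon\}\}.$$

Before seeing any data, a consumer chooses a bundle that maximizes her value minus its price. She visits once and does not resell.

### 2.2 Problem Formulation

A *query* $q=(y,e)$ asks for error at most $e$ at $y$.

**Definition 1** (Arbitrage-Free Pricing). *A charge function $c$ is arbitrage-free if $c(q)\le\sum_i c(q_i)$ whenever the answers to $q_1,\dots,q_k$ together meet the accuracy of $q$.*

Given a menu, answer each query with the cheapest bundle that meets it, and charge that bundle's price. This is exactly arbitrage-free, since a union of bundles is a bundle. Conversely, the answers sold by any query pricing form a menu. We therefore work with menus.

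**Definition 2** (Optimal Revenue). *$\mathrm{OPT}$ is the supremum, over all menus, of the total payment of the $n$ consumers, with ties broken in the vendor's favor.*

Selling all readings at price $1$ shows that $\mathrm{OPT}\ge n$.

In the online problem, the consumer sequence is arbitrary but fixed in advance. In each round the vendor posts a menu, and then observes $(y,\epsilon)$ and the payment. Running times count arithmetic operations on reals and evaluations of $\mathcal K$ and $v$.

## 3 Online Data Pricing

Throughout this section, $0<\nu<1$ and $0<\eta<1/8$.

### 3.1 Design Rationale

We represent the prior mean by a dummy location $o$, with $X_o=\bar X_o=0$ and $|z-o|=1$ for all $z\in\mathbb R^2$. The spectral density gives

$$\|X_z-X_{z'}\|\le C|z-z'|^\nu.\tag{2}$$

Here and below, $C$ denotes constants that depend only on $\nu$. An answer with error $r^\nu$ at $z$ thus concerns the closed disc $\mathsf B(z,r)$. We call $s=(z,r)$ a *site*, and define the *separation* of two sites by

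$$d(s,s')=\frac{|z-z'|+\max(r,r')}{\min(r,r')}.$$

We will show that increments of the posterior mean at well-separated sites are nearly uncorrelated. Only one interaction between distant scales survives: a fine answer acts like an exact reading for a coarser consumer. A cell of a nested grid therefore needs to know only the cheapest price inside each of its children.

An optimal menu need not be local, since the errors of its versions can depend on each other across the region. We keep the local part of each error. We replace the rest by Gaussian noise that has the same covariances within a cell and is independent between cells.

### 3.2 Versioning

**Parameters:** Put

$$\Delta=\eta^2,\quad K=\lceil2\delta/\Delta\rceil,\quad\theta=\frac{\Delta}{5\Lambda},\quad\Gamma=2\Lambda+1,\quad H=\lceil6/\eta\rceil.$$

The price of *level* $k$ is $\pi_k=(1-\eta)k\Delta$. By (2), we can fix $\gamma\in(0,1]$ such that $\|X_y-X_z\|\le\theta r^\nu$ whenever $|y-z|\le\gamma r$.

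Lemma 6 fixes $\kappa\in(0,\theta]$ in terms of $K,\Lambda,\theta$. Let $J=\lceil\Gamma^2/(\kappa\eta)\rceil$. Then choose integers

$$R_1=1,\ L_1,\ R_2,\ L_2,\ \dots,\ L_J,\ R_{J+1}$$

in this order. Each is large enough, given its predecessors, for Lemmas 5 and 6, and $L_j\ge1+8/\eta$. All these numbers depend only on $\nu,\delta,\Lambda,\eta$.

**Cells:** A *frame* is a triple of positive integers $(j,b_1,b_2)$ with $j\le J$, $b_1\le H$ and $b_2\le L_j-1$. Given a frame, write $R=R_j$, $L=L_j$ and $N=L^H$. The grid of depth $t\ge0$ consists of half-open squares of side $\ell_t=L^{b_1}N^{-t}$, and has a vertex at $\frac{\ell_0b_2}{L-1}(1,1)$. A cell $Q$ of side $\ell$ has $N^2$ children of side $\ell'=\ell/N$. A site $(z,r)$ is *deep* in $Q$ if

$$\mathsf B(z,Lr)\subseteq Q\quad\text{and}\quad r\ge L\ell'.$$

A *grid site* has $r\in\{1,\frac12,\frac14,\dots\}$ and $z\in\gamma r\mathbb Z^2$. A consumer's site is the grid site with $r\le\epsilon^{1/\nu}<2r$ and $z$ nearest to $y$. Thus $r^\nu\le\epsilon<2r^\nu$ and $|y-z|\le\gamma r$. She is *assigned* to the cell in which her site is deep, if there is one. Lemma 1 shows that there is at most one.

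Let $\mathcal T$ be the forest of cells that contain a PoI and have side at least $\epsilon_0^{1/\nu}$. It includes every cell with an assigned consumer, and

$$|\mathcal T|=O(B),\qquad B=\min\{l\log(2/\epsilon_0),\ |\Theta|\,\epsilon_0^{-2/\nu}\}.$$

**Reports:** For a site $s=(z,r)$, define the compact symmetric convex set

$$\mathcal C_R(s)=\Big\{r^{-\nu}\sum_i\alpha_i(\bar X_z-\bar X_{z_i}):\ \sum_i|\alpha_i|\le R,\ |z-z_i|\le Rr\Big\},$$

where $z_i\in\mathbb R^2\cup\{o\}$. It has a $\kappa$-net whose size depends only on $R,\kappa,\nu$. To build one, use (2) to move the planar $z_i$ to a finite net of the disc, and then round the coefficients.

A *slot* of $Q\in\mathcal T$ is a pair $(s,k)$, where $1\le k\le K$ and $s=(z,r)$ is a grid site deep in $Q$ with $\bar\sigma_z\le\Gamma r^\nu$. Each cell has boundedly many slots. Give $Q$ its own space $Z_Q$ of Gaussian coins, with one dimension per slot. A slot is either empty or holds a *report*

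$$Y=\bar X_z+r^\nu(\lambda+\zeta+\theta\xi),\tag{3}$$

sold at price $\pi_k$. Here $\lambda$ is in the net of $\mathcal C_R(s)$, and $\zeta$ is in a fixed $\kappa$-net of the ball of radius $\Gamma$ in $Z_Q$. The *private coin* $\xi$ is a standard Gaussian used by this slot only.

**States:** A *state* $\sigma_Q$ specifies the contents of the slots of $Q$, and a label in $\{1,\dots,K,\infty\}$ for each child. Each cell has at most $S$ states, for a constant $S$.

A *design* $\sigma$ gives each cell of $\mathcal T$ a state, such that the label of every child is the least level of a report in that child or its descendants. Equivalently, the label is the least level or label in the child's own state, and is $\infty$ for children outside $\mathcal T$. The constraints thus link only parents and children. Each design defines a menu by (3).

### 3.3 Online Pricing

We first define a payment guarantee that depends on a single state. The *proxy* of a child of $Q$ with center $z$ is $\bar X_z+(\sqrt L\,\ell')^\nu\xi$, with its own private coin. Its level is the child's label. Proxies are used only in calculations.

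Consider a consumer assigned to $Q$. Her *local error* $\hat e_k$ is the least value of $\|X_y-\sum_bc_bY_b\|$ subject to $\sum_bc_b=1$. The $Y_b$ range over sets of reports of $Q$ and proxies of total level at most $k$. If $\ell\ge1$, we also allow $Y_o=0$ at level $0$. An empty minimum is $\infty$.

Let $U$ be the maximum of $v(\|X_y-Y\|)-\mathrm{price}(Y)$ over the reports $Y$ of $Q$. Her *guarantee* $g(\sigma_Q)$ is $\pi_k$ for the least $k\ge0$ such that

$$v(\hat e_k)+\Delta-\pi_k\ge U.\tag{4}$$

The level of the maximizing report satisfies (4), so this $k$ exists. We put $g=0$ if $Q$ has no report or the consumer is unassigned.

Offline, we maximize the total guarantee over frames and designs by dynamic programming on $\mathcal T$. Online, we use exponential weights [13].

> **Algorithm 1: MOSAIC**
>
> 1. Draw a frame uniformly. Set $\alpha=\eta/(\delta S)$, and $W_Q(\cdot)=0$ for every $Q\in\mathcal T$.
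> 2. In each round, draw a design $\sigma$ with probability proportional to $\exp(-\alpha\sum_QW_Q(\sigma_Q))$.
> 3. Post its menu. Observe $(y,\epsilon)$ and the payment $p$.
> 4. If the consumer is assigned to $Q$, add $(1-p/\delta)/\Pr[\sigma_Q]$ to $W_Q(\sigma_Q)$. Here $\Pr[\sigma_Q]$ is the marginal probability of that state in Step 2.

The sum-product algorithm on $\mathcal T$ gives the sample and the marginal in $O(S^2|\mathcal T|)$ operations.

### 3.4 Analysis

**Lemma 1.** *(a) $d(s,s'')\le d(s,s')\,d(s',s'')$. (b) Sites deep in different cells have separation at least $L$. (c) For each $j$, a site with $r\le1$ is deep in some cell for at least a $1-\eta$ fraction of the pairs $(b_1,b_2)$.*

*Proof.* (a) By symmetry, let $r\le r''$. Then

$$|z-z''|+r''\le|z-z'|+d(s',s'')r'\le d(s',s'')(|z-z'|+r')\le d(s',s'')\,d(s,s')\,r.$$

(b) At equal depths, $|z-z'|\ge Lr$. At different depths, one scale is at least $L$ times the other.

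(c) Take $t$ with $\ell_{t+1}<r\le\ell_t$. The integer part of $\log_L(\ell_t/r)$ is uniform on $\{0,\dots,H-1\}$. So $L\ell_{t+1}\le r\le\ell_t/L^2$, except with probability $3/H$.

Since $N\equiv1\pmod{L-1}$, the offset of the grid modulo $\ell_t$ is $\ell_tb_2/(L-1)$. The disc $\mathsf B(z,Lr)$ has diameter at most $2\ell_t/L$, so it meets a grid line for at most four values of $b_2$. Finally, $3/H+4/(L-1)\le\eta$. □

The next three lemmas use the white-noise representation of the field. Let $G\in L^2(\mathbb R^2)$ be the Bessel kernel of unit norm with $\hat G\propto(1+|\omega|^2)^{-(1+\nu)/2}$. The identifications

$$X_z=(G(\cdot-z),0),\qquad x_j=(G(\cdot-a_j),\sigma_j\mathbf e_j)$$

in $L^2(\mathbb R^2)\oplus\mathbb R^m$ preserve covariances. Let $P$ project onto the span of the readings, so that $PX_z=\bar X_z$. For $E\subseteq\mathbb R^2$, let $\Pi_E$ restrict the first component to $E$ and keep the coordinates $j$ with $a_j\in E$. Since $|G(x)|\le C|x|^{\nu-1}$ [22, Ch. V],

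$$\|\Pi_EX_z\|\le Ct^\nu\quad\text{for every disc }E\text{ of radius }t.\tag{5}$$

Convolution with $G$ is an isomorphism from $L^2$ onto the Sobolev space $H^{1+\nu}$. Its inverse $\mathcal D$ satisfies $\langle\mathcal Df,X_z\rangle=f(z)$, and is a constant multiple of

$$(1-\nabla^2)^{(1+\nu)/2}f(x)=f(x)+\mathrm{p.v.}\!\int(f(x)-f(x+t))\,\mathcal J(t)\,dt.\tag{6}$$

Here $\mathcal J$ is even and $0\le\mathcal J(t)\le C|t|^{-3-\nu}$. Indeed, by subordination, $\mathcal J$ is a multiple of $\int_0^\infty e^{-\tau}\tau^{-(3+\nu)/2}p_\tau\,d\tau$, where $p_\tau$ is the heat kernel. The truncated integrals in (6) converge in $L^2$ for $f\in H^{1+\nu}$.

A *bump of radius $\varrho$ at $z$* is a translate and dilate of one fixed smooth function with values in $[0,1]$. It equals $1$ on $\mathsf B(z,\varrho)$ and vanishes at distance $2\varrho$ or more from $z$.

**Lemma 2** (Screening). *Let $z\in\mathbb R^2$, $|z-z'|\le h$ and $u=h^{-\nu}(X_z-X_{z'})$, where $z'=o$ is allowed. For every set of providers and every integer $k\ge1$,*

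$$\|\Pi_{\mathbb R^2\setminus\mathsf B(z,2^kh)}(u-Pu)\|^2\le C/\sqrt k.$$

*Proof.* Write $\phi=u-Pu=(w,\beta)$ and $f(x)=\langle\phi,X_x\rangle$. Then $w=\mathcal Df$ and $\|\phi\|\le C$. Hence $|f|\le C$ and $|f(x)-f(x')|\le C|x-x'|^\nu$. The Sobolev embedding gives $\|\nabla f\|_{L^q}\le C$ for $q=2/(1-\nu)$. Orthogonality to the readings means that $f(a_j)+\sigma_j\beta_j=0$ for every $j$.

*Step 1: a test vector.* Fix $\varrho\in\{h,2h,\dots,2^{k-1}h\}$, and let $\psi$ be the bump of radius $\varrho$ at $z$. Put $c=0$ if $\varrho\ge1$ or if $f$ has a zero in $\mathsf B(z,2\varrho)$. Otherwise put $c=f(z)$. In all cases, $F=f-c$ satisfies

$$|F(x)|\le C(\varrho+|x-z|)^\nu.$$

Let $\chi=1-\psi+\psi c/f$, where the last term is read as $0$ when $\psi c=0$. If $c\ne0$, then $f$ has constant sign on the support of $\psi$. So in all cases $\chi\ge1-\psi$ and $\chi f=f-\psi F$.

The vector $\phi'=(\mathcal D(\chi f),(\chi(a_j)\beta_j)_j)$ is again orthogonal to every reading. Therefore $\langle\phi,\phi'\rangle=\langle u,\phi'\rangle$. This is zero, because $\chi f=c$ on $\mathsf B(z,\varrho)$, and $z'=o$ forces $c=0$.

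Put $D_\varrho=\mathcal D(\psi F)-\psi w$, so that $\mathcal D(\chi f)=(1-\psi)w-D_\varrho$. Expanding $\langle\phi,\phi'\rangle=0$ gives

$$\|\Pi_{\mathbb R^2\setminus\mathsf B(z,2^kh)}\phi\|^2\le\langle w,D_\varrho\rangle.\tag{7}$$

*Step 2: $\|D_\varrho\|_{L^p}\le C\varrho^{2/p-1}$ for $1\le p\le q$.* By (6), $D_\varrho(x)$ is a constant multiple of

$$-c\psi(x)+\mathrm{p.v.}\!\int(\psi(x)-\psi(x+t))F(x+t)\,\mathcal J(t)\,dt.$$

The first term obeys the bound, since it vanishes unless $\varrho<1$.

For fixed $|t|>\varrho$, the function $(\psi(x)-\psi(x+t))F(x+t)$ is supported on two discs of radius $2\varrho$ and is bounded by $C|t|^\nu$. By Minkowski's inequality, these $t$ contribute at most $C\varrho^{2/p}\int_{|t|>\varrho}|t|^{-3}dt\le C\varrho^{2/p-1}$.

The part with $|t|\le\varrho$ is supported in $\mathsf B(z,3\varrho)$. Split $F(x+t)$ into $F(x)$ and $F(x+t)-F(x)$. As $\mathcal J$ is even, the first term contributes pointwise at most

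$$C\varrho^\nu\int_{|t|\le\varrho}(|t|/\varrho)^2|t|^{-3-\nu}dt\le C/\varrho.$$

The second has $L^p$ norm on $\mathsf B(z,3\varrho)$ at most $|t|\,\|\nabla f\|_{L^p(\mathsf B(z,4\varrho))}\le C|t|\varrho^{2/p-1+\nu}$. It therefore contributes at most

$$C\varrho^{2/p-2+\nu}\int_{|t|\le\varrho}|t|^{-1-\nu}dt\le C\varrho^{2/p-1}.$$

*Step 3: averaging.* For $\varrho\le\varrho'$, Hölder's inequality with exponents $2/(1+\nu)$ and $q$ gives $|\langle D_\varrho,D_{\varrho'}\rangle|\le C(\varrho/\varrho')^\nu$. So the average of the $k$ functions $D_\varrho$ has norm at most $C/\sqrt k$. Averaging (7) proves the lemma. □

**Lemma 3** (Decorrelation). *For each $R\ge1$ there is a function $\omega_R(D)$, independent of the providers and tending to $0$ as $D\to\infty$, with the following property. If $d(s,s')\ge D$, $\lambda\in\mathcal C_R(s)$ and $\lambda'\in\mathcal C_R(s')$, then $|\langle\lambda,\lambda'\rangle|\le\omega_R(D)$.*

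*Proof.* Let $s=(z,r)$ and $s'=(z',r')$ with $r'\le r$. By convexity, it suffices to bound $\langle Pu,Pu'\rangle=\langle u,Pu'\rangle$. Here $u,u'$ are increments as in Lemma 2, based at $z,z'$, with $h=Rr$ and $h=Rr'$.

Put $E=\mathsf B(z',2^kRr')$. Apply Lemma 2 to $u'$ twice, once with the given providers and once with none. It shows that $Pu'$ has norm at most $Ck^{-1/4}$ outside $E$. Hence

$$|\langle u,Pu'\rangle|\le C\|\Pi_Eu\|+Ck^{-1/4}.$$

If $E$ misses $\mathsf B(z,2^kRr)$, Lemma 2 with no providers gives $\|\Pi_Eu\|\le Ck^{-1/4}$. Otherwise $r'/r\le(2^{k+1}R+1)/D$, and (5) gives $\|\Pi_Eu\|\le C(2^kr'/r)^\nu$. Let $D\to\infty$, and then $k\to\infty$. □

**Lemma 4** (Pairing). *Let $z_1,\dots,z_k\in\mathbb R^2\cup\{o\}$, and let $c\in\mathbb R^k$ sum to zero. Then $c=\sum t_{ij}(\mathbf e_i-\mathbf e_j)$, summed over the pairs with $c_i>0>c_j$, where $t_{ij}\ge0$ and*

$$t_{ij}\min(1,|z_i-z_j|)^\nu\le C_k\Big\|\sum_bc_bX_{z_b}\Big\|.$$

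*Proof.* Take a minimum spanning tree of the indices under the distance $\min(1,|z_i-z_j|)$, and the unique flow on it with divergence $c$.

Deleting an edge of length $h>0$ leaves two sides at distance at least $h$. One side does not contain $o$. Let $f=1-\prod(1-\psi_i)$, where the $\psi_i$ are the bumps of radius $h/2$ at the points of that side. Then $f$ is $1$ on that side and $0$ at the planar points of the other.

We have $\|f\|_{L^2}\le C_kh$ and $\|f\|_{H^2}\le C_k/h$, so interpolation gives $\|\mathcal Df\|\le C_kh^{-\nu}$. The flow across the edge equals $\langle\mathcal Df,\sum c_bX_{z_b}\rangle$ up to sign. Its size is thus at most $C_kh^{-\nu}\|\sum c_bX_{z_b}\|$.

Decompose the flow into paths from positive to negative indices, each following the direction of the flow. The amount $t_{ij}$ on a path is at most the flow on its longest edge. That edge has length at least $\min(1,|z_i-z_j|)/k$. □

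The next lemma shows that arbitrage across the whole menu is barely better than arbitrage within one cell.

**Lemma 5** (Locality). *Let $L$ be large enough given $R$. Under every design, a consumer assigned to $Q$ pays at least $g(\sigma_Q)$, however she breaks ties.*

*Proof.* Let her chosen bundle have total level $k$ and error $e$. Since $\pi_k\le\delta$, we have $k\le K$. We will show that

$$e\le\Lambda\epsilon\quad\Longrightarrow\quad\hat e_k\le e+\theta\epsilon.\tag{8}$$

This gives $v(e)\le v(\hat e_k)+\Delta$ in all cases. Her utility is at least $U$, so $k$ satisfies (4), and the lemma follows.

In this proof, $O(\cdot)$ may depend on $R$ and the earlier constants, but not on $L$. The notation $o(\cdot)$ refers to $L\to\infty$, uniformly over instances and designs.

*Step 1: pieces.* The bundle is Gaussian, so her best estimator has the form $\sum c_bY_b$, with at most $K$ reports at sites $(z_b,r_b)$. Add $Y_o=0$, with a coefficient that makes $\sum c_b=1$. The private coins force $|c_b|r_b^\nu\le\Lambda\epsilon/\theta$. Since $\|Y_b-X_{z_b}\|=O(r_b^\nu)$, it follows that $\|X_y-\sum c_bX_{z_b}\|=O(\epsilon)$.

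Treat $y$ as one more index, with $Y_y=\bar X_y$ and with $r_y=r$, the scale of her site. Put $r_o=0$. Lemma 4 writes $\bar X_y-\sum c_bY_b$ as a sum of *pieces* $t(Y_b-Y_{b'})$. If $|z_b-z_{b'}|>1$, split the piece into $t(Y_b-Y_o)$ and $t(Y_o-Y_{b'})$. There are at most $M=2(K+2)^2$ pieces, and those containing $y$ have total amount $1$.

The *size* of a piece is $h=\max(|z_b-z_{b'}|,r_b,r_{b'})$. Its amount is at most the absolute coefficient of each planar endpoint. Together with Lemma 4, this gives

$$th^\nu=O(\epsilon).\tag{9}$$

Its site is $(z,h)$, where $z$ is a planar endpoint, chosen to be $y$ when possible. By (3), the piece is the sum of a *data part* in $th^\nu\mathcal C_{4R}(z,h)$ and coin terms.

*Step 2: near and far pieces.* Call the consumer's site, and the sites of her purchased reports from $Q$, *anchors*. All anchors are deep in $Q$. For each piece, take the least separation between its site and an anchor.

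Put $T=L^{1/(4M+8)}$. One of the intervals $(T^i,T^{i+1}]$ with $1\le i\le M+1$ contains none of these values. Let $D=T^i$, so that $T\le D$ and $DT\le L^{1/4}$. A piece is *near* if its value is at most $D$, and *far* otherwise. By Lemma 1(a), a near piece and a far piece have separation at least $T$. By Lemma 3 and (9), their data parts have inner product $o(\epsilon^2)$.

The coin term of report $b$ in a piece of size $h$ has norm $O(\epsilon(r_b/h)^\nu)$. This is $o(\epsilon)$ if $h>Tr_b/2$. Otherwise the sites of the report and the piece have separation at most $T$. In that case:

- if $b$ belongs to $Q$, then the piece is near;
- if the piece is near, then $b$ has separation at most $DT<L$ from an anchor, so $b$ belongs to $Q$ by Lemma 1(b).

Up to terms of norm $o(\epsilon)$, near pieces thus use only coins of $Q$, and far pieces only coins of other cells. So the sum $E$ of the near pieces has inner product $o(\epsilon^2)$ with the sum of the far pieces. By (1),

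$$\bar\sigma_y^2+\|E\|^2\le e^2+o(\epsilon^2).\tag{10}$$

*Step 3: a local estimator.* A far piece containing $y$ has $2h/r>T$, so its amount is $o(1)$ by (9). Hence $E=(1-o(1))(\bar X_y-\sum c'_bY_b)$ with $\sum c'_b=1$.

A near piece has separation at most $D$ from some anchor $(z_0,r_0)$. Its planar endpoints therefore lie in $\mathsf B(z_0,Dr_0)\subseteq Q$, and

$$L^{3/4}\ell'\le r_0/D\le h\le Dr_0<\ell.$$

Reports of proper ancestors of $Q$ have scale at least $L\ell$, so they do not occur in it. The index $o$ occurs only if $\ell>1$. All other indices besides $y$ are reports of $Q$ or of its descendants. By (9), $c'_b=O(\epsilon(L^{3/4}\ell')^{-\nu})$.

Replace each report of a proper descendant by the proxy of the child that contains it. The total level does not increase. Each such report moves by $O((\sqrt L\,\ell')^\nu)$, so the estimator moves by $O(\epsilon L^{-\nu/4})$. The result is admissible for $\hat e_k$. Now (1) and (10) give $\hat e_k\le e+o(\epsilon)$, which proves (8). □

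We next show that designs lose almost nothing against arbitrary menus.

**Lemma 6** (Approximation). *Let $\mathcal M$ be any menu. One can choose a design $\sigma^*$ for each frame so that the following holds. Every consumer who pays $p^*$ under $\mathcal M$ has average guarantee, over the frames, at least $(1-3\eta)p^*-4\eta$.*

*Proof.* Let $e_k(z)$ be the least error at $z$ of a bundle of $\mathcal M$ with price at most $k\Delta$. Then $|e_k(y)-e_k(z)|\le\|X_y-X_z\|$.

*Step 1: the design.* Consider a grid site $s=(z,r)$ and a level $k$ with $e_k(z)\le\Gamma r^\nu$. Write an estimator that attains $e_k(z)$ as $Y^*=\bar X_z+r^\nu u$. It need not be Gaussian. By (1), $\|u\|\le\Gamma$ and $\bar\sigma_z\le\Gamma r^\nu$.

The squared distance from $u$ to $\mathcal C_{R_j}(s)$ lies in $[0,\Gamma^2]$ and is nonincreasing in $j$. Call $(s,k)$ *stable at $j$* if this quantity falls by at most $\kappa$ from $j$ to $j+1$. The pair is stable for all but an $\eta$ fraction of the indices $j\le J$.

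Fix a frame and a stable pair. Let $\lambda$ be the point of $\mathcal C_{R_j}(s)$ nearest to $u$, and let $\mu=u-\lambda$. The set is convex and contains $0$, so $\langle\lambda,\mu\rangle\ge0$. Thus

$$\|\lambda\|^2+\|\mu\|^2\le\|u\|^2.\tag{11}$$

If $A\in\mathcal C_{R_{j+1}-R_j}(s)$, then $\lambda\pm\sqrt\kappa A\in\mathcal C_{R_{j+1}}(s)$. Stability gives $\|\mu\mp\sqrt\kappa A\|^2\ge\|\mu\|^2-\kappa$, and so

$$|\langle\mu,A\rangle|\le\sqrt\kappa\,(1+\|A\|^2)/2.\tag{12}$$

In each $Q\in\mathcal T$, fill exactly the stable slots. Map the span of their vectors $\mu$ into $Z_Q$ by a linear isometry. In (3), use $\lambda$ and the image of $\mu$, each rounded to its net. These reports determine the labels, and hence $\sigma^*$.

*Step 2: no new arbitrage.* For a consumer assigned to $Q$ and $0\le k\le K$, we claim that

$$v(\hat e_k)\le v(e_k(y))+\Delta.\tag{13}$$

We may assume $\hat e_k\le\Lambda\epsilon$. Let $\sum c_bY_b$ attain $\hat e_k$. The private coins give

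$$|c_b|r_b^\nu\le\Lambda\epsilon/\theta\ \text{ for reports},\qquad|c_b|\le\Lambda\epsilon(\sqrt L\,\ell')^{-\nu}\ \text{ for proxies}.\tag{14}$$

Using the unrounded vectors, define

$$\epsilon A=\bar X_y-\sum_bc_b\bar X_{z_b}-\sum_{\text{reports}}c_br_b^\nu\lambda_b,\qquad\epsilon A'=\sum_{\text{reports}}c_br_b^\nu\mu_b.$$

Drop the private coins from the estimator and undo the rounding. By the isometry,

$$\big(\bar\sigma_y^2+\epsilon^2\|A\|^2+\epsilon^2\|A'\|^2\big)^{1/2}\le\hat e_k+2K\Lambda\kappa\epsilon/\theta.\tag{15}$$

In particular, $\|A\|\le\Lambda+1$ for small $\kappa$.

Since $\sum c_b=1$, the vector $\epsilon A$ is a combination of increments of $\bar X$. Every site deep in $Q$ has scale in $[\ell/N,\ell]$. So by (14), the total absolute weight of this combination is bounded in terms of $R$, $L$ and the earlier constants. Its planar points lie within $(R+2)\ell$ of every point of $Q$, and $o$ occurs only if $R\ell\ge1$. Hence $A\in\mathcal C_{R'}(s)$ for every $s$ deep in $Q$, where $R'$ depends only on those constants. We require $R_{j+1}\ge R_j+R'$. Then (12) and (14) give

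$$|\langle A,A'\rangle|\le(K\Lambda/\theta)\sqrt\kappa\,\big(1+(\Lambda+1)^2\big)/2.\tag{16}$$

Keep the coefficients $c_b$, but replace each report by its $Y_b^*$ and each proxy by $\bar X_{z_b}$. By (1), the squared error is now $\bar\sigma_y^2+\epsilon^2\|A-A'\|^2$. By (15) and (16), the error is at most $\hat e_k+\theta\epsilon/2$ once $\kappa$ is small in terms of $K,\Lambda,\theta$.

Finally, for each proxy, replace $\bar X_{z_b}$ by the $Y^*$ of a cheapest report in that child's subtree. These two variables differ by at most $(\Gamma+C)\ell'^{\,\nu}$. By (14), the estimator moves by at most $K\Lambda(\Gamma+C)L^{-\nu/2}\epsilon$, which is at most $\theta\epsilon/2$ for large $L$.

The final estimator is a function of a union of bundles of $\mathcal M$ with total price at most $k\Delta$. So $e_k(y)\le\hat e_k+\theta\epsilon$, which proves (13).

*Step 3: payments.* We may assume $p^*>0$. Put $k^*=\lceil p^*/\Delta\rceil\le K$, and let $s=(z,r)$ be the consumer's site. Her purchase has positive value, so $e_{k^*}(y)\le\Lambda\epsilon$ and $e_{k^*}(z)\le\Gamma r^\nu$. By Step 1 and Lemma 1(c), for at least a $1-2\eta$ fraction of the frames, she is assigned to a cell and its slot $(s,k^*)$ is filled. Fix such a frame.

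By (1) and (11), the report $Y$ in that slot satisfies $\|X_z-Y\|\le e_{k^*}(z)+(\theta+2\kappa)r^\nu$. Hence $\|X_y-Y\|\le e_{k^*}(y)+5\theta\epsilon$, and

$$U\ge v(e_{k^*}(y))-\Delta-\pi_{k^*}.$$

Let her guarantee be $\pi_k$. By (4) and (13),

$$v(e_k(y))+2\Delta-\pi_k\ge v(e_{k^*}(y))-\Delta-\pi_{k^*}.$$

Her choice under $\mathcal M$ was optimal, so

$$v(e_{k^*}(y))-(k^*-1)\Delta\ge v(e_k(y))-k\Delta.$$

Adding these two inequalities gives $\eta(k^*-k)\le4$. Therefore $\pi_k\ge(1-\eta)p^*-4\eta$. Guarantees are nonnegative in the other frames, and averaging completes the proof. □

**Theorem 1.** *Fix $0<\nu<1$, $\delta,\Lambda\ge1$ and $0<\eta<1/8$. For all providers, PoIs and consumers as in Section 2, the following hold under any tie-breaking.*

*(i) The offline algorithm outputs a menu, together with a certified lower bound on its revenue that is at least $(1-7\eta)\mathrm{OPT}$.*

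*(ii) MOSAIC is arbitrage-free in every round, and its expected revenue is at least*

$$(1-8\eta)\,\mathrm{OPT}-C^*\min\{l\log(2/\epsilon_0),\ |\Theta|\,\epsilon_0^{-2/\nu}\}.$$

*Both use at most $C^*\,\mathrm{poly}(m,l,n,\log(2/\epsilon_0))$ operations. The constant $C^*$ depends only on $\nu,\delta,\Lambda,\eta$, and the degree of the polynomial is absolute.*

*Proof.* (i) By Lemma 6, the maximum total guarantee is at least $(1-3\eta)\mathrm{OPT}-4\eta n\ge(1-7\eta)\mathrm{OPT}$. By Lemma 5, the maximizing design collects it.

(ii) Every menu induces arbitrage-free charges, by Section 2.2. Fix a frame and a design $\sigma^*$, and consider only the rounds with an assigned consumer. Let $P_i$ be the distribution used in round $i$. Let $\hat\ell_i(\sigma)\ge0$ be the increase of $\sum_QW_Q(\sigma_Q)$ in that round.

There are at most $S^{|\mathcal T|}$ designs. Applying $e^{-x}\le1-x+x^2/2$ for $x\ge0$ to their total weight gives the usual inequality

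$$\sum_i\mathbf E_{P_i}\hat\ell_i\le\sum_i\hat\ell_i(\sigma^*)+\frac{|\mathcal T|\ln S}{\alpha}+\frac\alpha2\sum_i\mathbf E_{P_i}\hat\ell_i^{\,2}.$$

Here $\mathbf E_{P_i}\hat\ell_i=1-p_i/\delta$. Given the past, $\mathbf E_{P_i}\hat\ell_i^{\,2}$ has expectation at most $S$. Also, by Lemma 5, $\hat\ell_i(\sigma^*)$ has conditional expectation

$$1-\mathbf E[p_i\mid\sigma_Q=\sigma_Q^*]/\delta\le1-g_i(\sigma_Q^*)/\delta,$$

where $Q$ is the cell of consumer $i$. Therefore

$$\mathbf E\sum_ip_i\ge\sum_ig_i(\sigma_Q^*)-\frac{\eta n}2-\frac{\delta^2S\ln S}{\eta}|\mathcal T|.$$

Take $\sigma^*$ from Lemma 6, average over frames, take the supremum over $\mathcal M$, and use $\mathrm{OPT}\ge n$.

For the running time, the numbers of frames and states are constant. Each guarantee needs a constant number of least-squares problems, whose covariances come from the kriging formulas. The remaining work is dynamic programming on $\mathcal T$. □

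The additive term cannot be improved as a function of $|\Theta|$ and $\epsilon_0$.

**Theorem 2.** *Let $0<\nu<1$ and $\delta,\Lambda\ge2$, and let $\epsilon_0$ be small enough. There is a market with $l=m=\Omega(|\Theta|\epsilon_0^{-2/\nu})$ in which every online mechanism has expected revenue at most $\frac34\mathrm{OPT}-l/8$ on some consumer sequence.*

*Proof.* Put PoIs and noiseless providers on a grid of spacing $h=C_1\epsilon_0^{1/\nu}\le1$. Let $\psi$ be the bump of radius $h/2$ at a PoI $y$. The vector $\mathcal D\psi$ is orthogonal to all other readings, has inner product $1$ with $X_y$, and has norm at most $Ch^{-\nu}$. So the other readings leave error at least $2\epsilon_0$ at $y$, if $C_1$ is large.

Send one consumer to each PoI, with valuation $\beta\cdot\mathrm{ramp}_{\epsilon_0}$, where the $\beta\in\{1,2\}$ are independent and uniform. Selling each reading at its own $\beta$ gives $\mathbf E\,\mathrm{OPT}=3l/2$.

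Under any posted menu, let type $\beta$ pay $p_\beta$ for ramp value $q_\beta$. Then $p_1\le q_1$ and $2q_2-p_2\ge2q_1-p_1$, so $p_1+p_2\le2$. An online mechanism thus earns at most $l$ in expectation, and the claim follows by averaging. □

## 4 Other Fields and Query Types

A smoother field is nearly affine on a small square. Two answers then determine the whole line through their locations, and incidences between points and lines can encode a graph.

**Theorem 3.** *There is an absolute $\eta_0>0$ such that approximating $\mathrm{OPT}$ within a factor $1-\eta_0$ is NP-hard, with $\delta=3$ and noiseless providers, in each of these cases:*

*(a) any fixed $\nu\ge1$, or the Gaussian kernel, with three providers and the consumers of Section 2 with $\Lambda=3$;*

*(b) any fixed $\nu>0$, with three providers and sharp thresholds, where a consumer has full value up to a given posterior variance and none beyond it;*

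*(c) any fixed $\nu>0$, with soft thresholds and $\Lambda=3$, if a consumer's squared error may be the average posterior variance at two locations.*

*Locations and accuracies are part of the input, written in binary.*

*Proof.* It is NP-hard to approximate the independence number $\alpha^*$ of a cubic graph within some constant [21]. Given such a graph with vertices $1,\dots,p$ and edge set $E$, we build a market with

$$\mathrm{OPT}=3|E|+\alpha^*.\tag{17}$$

This suffices, because $\alpha^*\ge p/4$ and hence $3|E|\le18\alpha^*$.

*Points.* Put $z_a=(a/p,a^2/p^2)$, so that no three of these points are collinear. For each edge $ab$, choose $z_{ab}=tz_a+(1-t)z_b$, with $t\in(0,1)$ a multiple of $p^{-2}$, lying on no other line through two vertex points. This is possible, since each other line excludes at most one $t$.

All denominators are polynomial in $p$. So there is $\mu=1/\mathrm{poly}(p)\le1$ such that $(1,z_{ab})$ has distance at least $\mu$ from the span of $(1,z_c)$ and $(1,z_d)$ whenever $\{c,d\}\ne\{a,b\}$.

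The consumer for the point $z$ will be located at $hz$, for a small $h$. Put $T_z=X_{hz}$ in case (a), and $T_z=\bar X_{hz}$ in case (b). We need $\rho>0$ and linear combinations $A_0,A_1,A_2$ of the readings such that, with $A_z=A_0+z_1A_1+z_2A_2$,

$$\Big\|\sum_ic_iA_i\Big\|\ge\rho|c|\ \ (c\in\mathbb R^3),\qquad\|T_z-A_z\|\le\rho\mu/20\ \ (z\in[0,1]^2).\tag{18}$$

*Case (a).* Place providers at $0$, $h\mathbf e_1$ and $h\mathbf e_2$. As $t\to0$, the variogram $2-2\mathcal K(t)$ equals $t^2(\log(1/t)+O(1))$ for $\nu=1$. For $\nu>1$ and for the Gaussian kernel, it equals $t^2(c+O(t^{c'}))$ with $c,c'>0$.

Let $\rho_h=\|X_{h\mathbf e_1}-X_0\|$ and $W_z=(X_{hz}-X_0)/\rho_h$. By polarization, uniformly on the unit square,

$$\langle W_z,W_{z'}\rangle=z\cdot z'+O(1/\log(1/h)),\qquad\langle X_0,W_z\rangle=O(\rho_h).$$

So (18) holds with $A_0=X_0$, $A_i=\rho_hW_{\mathbf e_i}$, $\rho=\rho_h/2$ and $h=2^{-\mathrm{poly}(p)}$. Except when $\nu=1$, an inverse-polynomial $h$ suffices.

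*Case (b).* Place providers at three distinct points $a_j$ of the unit circle. The variable $\bar X_y$ is the image of $(\mathcal K(|y-a_j|))_j$ under a fixed linear isomorphism, and is smooth near $y=0$. The three rows $(\mathcal K(1),-\mathcal K'(1)a_j)$ are linearly independent. Hence $\bar X_0$, $\partial_1\bar X_0$ and $\partial_2\bar X_0$ are linearly independent. By Taylor's theorem, (18) holds with $A_0=\bar X_0$, $A_i=h\,\partial_i\bar X_0$, $\rho$ a constant multiple of $h$, and $h=1/\mathrm{poly}(p)$.

*Consumers.* Choose a rational $\epsilon\in[\rho\mu/10,\rho\mu/7]$, and create one consumer per vertex and per edge. In case (a), their valuations are $\mathrm{ramp}_\epsilon$ and $3\,\mathrm{ramp}_{3\epsilon}$. In case (b), their values are $1$ and $3$, with rational variance thresholds in $\bar\sigma_y^2+[\epsilon^2,4\epsilon^2]$ and $\bar\sigma_y^2+[9\epsilon^2,36\epsilon^2]$.

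Call $\|T_z-\mathbf E[T_z\mid\text{bundle}]\|$ the *distance* of a bundle for the consumer at $hz$. In both cases, using (1) in case (b), a vertex consumer has full value at distance at most $\epsilon$ and none beyond $2\epsilon$. For an edge consumer, these bounds are $3\epsilon$ and $6\epsilon$.

*Lower bound in (17).* Let $I$ be a maximum independent set. Sell $A_{z_a}$ at price $1$ for each $a\in I$, and all readings at price $3$. The vertex consumers in $I$ pay $1$. A bundle cheaper than $3$ has at most two versions, and they are not the two ends of an edge. By (18), its distance for any edge consumer is at least $0.95\rho\mu>6\epsilon$. So every edge consumer pays $3$.

*Upper bound in (17).* Under any menu, let $I$ be the set of vertices whose consumers pay a positive amount. Each pays at most $1$ for a bundle of distance at most $2\epsilon$.

Suppose that both ends of an edge $ab$ are in $I$. By (18), $\|T_{z_{ab}}-tT_{z_a}-(1-t)T_{z_b}\|\le\epsilon$. So the union of the two bundles has distance at most $3\epsilon$ for the edge consumer. It gives her full value at price at most $2$, and she therefore pays at most $2$.

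The revenue is thus at most $3|E|+|I|-|E(I)|$, where $E(I)$ is the set of edges inside $I$. Deleting one end of each such edge leaves an independent set, so $|I|-|E(I)|\le\alpha^*$.

*Case (c).* Place a provider and a vertex consumer at $(a,0)$ for each vertex $a$. Each edge consumer queries her two endpoints. As in Theorem 2, a bump shows that omitting a reading leaves error at least a constant $c_0>0$ at its location. Use the valuations of case (a), with $\epsilon\le c_0/9$. Both bounds above then apply, with the reading $x_a$ in place of $A_{z_a}$. □

## 5 Related Work

**Data Marketplace:** Koutris *et al.* [2] formalized arbitrage-free query pricing, and Li *et al.* [3] treated noisy linear queries. Logarithmic revenue guarantees are known for query pricing [4] and for buy-many mechanisms [5]. Chen *et al.* [6] price the accuracy of a single model. Our market comes from Zheng *et al.* [1], whose benchmark fixes the versions and assumes no inference across locations.

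The closest work is that of Wu *et al.* [7], who design products and prices together, with independent noise across purchases. They give an additive approximation scheme for constant numbers of types and actions. They also rule out a general scheme by a reduction from independent set. Theorem 3 uses the same kind of vertex and edge consumers, and part (c) is essentially their argument. The new step in parts (a) and (b) is to realize the graph with three readings of a fixed field.

Bergemann *et al.* [8] study menus from which a buyer takes one experiment. In that model, Li *et al.* [9] solve the Gaussian case with quadratic loss by semidefinite programming. Their buyers cannot combine purchases.

**Online Pricing Mechanism:** Blum and Hartline [10] and Bubeck *et al.* [11] compete with the best fixed price for one good. Chen *et al.* [12] learn price curves for homogeneous data. Our learning step is the method of Auer *et al.* [13]. What makes it applicable is the reduction of all menus to designs on a forest.

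**Techniques:** Stein [14] studies when nearby observations screen out distant ones, including the role of differentiability. Screening estimates for homogeneously spread points appear in [15]. We need a form that is uniform over layouts and noise levels, and prove it in Lemma 2 by a cutoff argument of the kind used in elliptic regularity. Lemma 4 is a form of local nondeterminism [16]. The shifted grids follow [17], [18], and the stable scale in Lemma 6 is an energy-increment argument as in [19]. Discounting prices to absorb small changes in value is an idea credited to Nisan; see [20]. Bounding the bundle size through a minimum price is also used in [7].

## 6 Conclusion

For single-location consumers with bounded valuations and soft thresholds, we have located the boundary of approximability for arbitrage-free pricing of a planar Matérn field. Below smoothness one, a mechanism can learn to approach the revenue of every menu, although consumers interpolate and combine purchases. From smoothness one upward, three readings make approximation NP-hard.

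Several questions remain open. The nested choice of $R_j$ and $L_j$ gives tower-type constants, and a practical bound would need a different argument. We have not optimized data acquisition together with prices. We also do not know whether smoother fields admit an approximation ratio independent of $\delta$.

## References

[1] Z. Zheng, Y. Peng, F. Wu, S. Tang, and G. Chen. ARETE: On designing joint online pricing and reward sharing mechanisms for mobile data markets. *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2019.2900243.

[2] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, and D. Suciu. Query-based data pricing. *Journal of the ACM*, 2015.

[3] C. Li, D. Y. Li, G. Miklau, and D. Suciu. A theory of pricing private data. arXiv:1208.5258.

[4] S. Chawla, S. Deep, P. Koutris, and Y. Teng. Revenue maximization for query pricing. *PVLDB*, 2019.

[5] S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315.

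[6] L. Chen, P. Koutris, and A. Kumar. Model-based pricing for machine learning in a data marketplace. arXiv:1805.11450.

[7] Y. Wu, Z. Jin, Y. Fu, J. Liu, and K. Ren. Arbitrage-free data pricing. arXiv:2606.10451.

[8] D. Bergemann, A. Bonatti, and A. Smolin. The design and price of information. *American Economic Review*, 108(1):1–48, 2018.

[9] A. Li, R. Ravi, K. Singh, Z. Yi, and W. Zhang. How to sell high-dimensional data optimally. arXiv:2510.15214.

[10] A. Blum and J. D. Hartline. Near-optimal online auctions. In *SODA*, 2005.

[11] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

[12] K. Chen, J. S. Huh, and K. Kandasamy. Learning to price homogeneous data. arXiv:2407.05484.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

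[14] M. L. Stein. When does the screening effect hold? *Annals of Statistics*, 39(6):2795–2819, 2011.

[15] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 2021.

[16] L. D. Pitt. Local times for Gaussian vector fields. *Indiana University Mathematics Journal*, 1978.

[17] T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric intersection graphs. *SIAM Journal on Computing*, 2005.

[18] T. M. Chan. Polynomial-time approximation schemes for packing and piercing fat objects. *Journal of Algorithms*, 2003.

[19] T. Tao. Structure and randomness in combinatorics. In *FOCS*, 2007.

[20] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Mechanism design via machine learning. In *FOCS*, 2005.

[21] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

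[22] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
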